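# The sparsity of stable nullspace bases for equilibrium systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid method of S. A. Vavasis solves an equilibrium system accurately however badly its diagonal weight matrix $D$ is scaled, provided it is given a well-conditioned basis for the nullspace of $A^TD^{-1}$. Vavasis asked whether this basis can also be sparse. For every $m\times n$ matrix $A$ of full column rank, we determine how many nonzeros such a basis needs for the worst $D$. The answer is a combinatorial quantity $\tau(A)$. No bound on the condition number can be met for all $D$ with fewer than $\tau(A)$ nonzeros. For each fixed $\delta>0$, a bound polynomial in $m$ and Stewart's constant can be met with $(1+\delta)\tau(A)$ nonzeros. For electrical networks with $n$ nodes and $O(n)$ wires the worst case has order $n\log^2 n$, and for planar networks it has order $n\log n$. Bases that come from a spanning tree can need order $n^2$ nonzeros.

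## 1 Nullspace bases for equilibrium systems

Vavasis [1992] studied the problem of recovering $\mathbf y$ from the equilibrium system

$$\begin{pmatrix} D&-A\\ A^T&0\end{pmatrix}\begin{pmatrix}\mathbf x\\ \mathbf y\end{pmatrix}=\begin{pmatrix}\mathbf b\\ \mathbf 0\end{pmatrix} \tag{1}$$

when $D$ is severely ill-conditioned. We make two assumptions throughout.

**A1.** *$A$ is a real $m\times n$ matrix of rank $n$, where $1\le n<m$. We write $k=m-n$.*

**A2.** *$D$ is diagonal, with positive entries $d_1,\dots,d_m$, called weights.*

Norms are 2-norms unless marked otherwise. The condition number $\kappa(V)$ is the ratio of the extreme singular values of $V$, and $\operatorname{nnz}(V)$ is the number of its nonzero entries. Stewart [1989] proved that

$$\chi_A=\sup_D\|(A^TD^{-1}A)^{-1}A^TD^{-1}\|,\qquad \bar\chi_A=\sup_D\|A(A^TD^{-1}A)^{-1}A^TD^{-1}\|$$

are finite.

Call an $m\times k$ matrix $V$ a **scaled basis** if it has rank $k$ and $A^TD^{-1}V=0$. Equivalently, $V=DZ$ for a nullspace basis $Z$ of $A^T$. The nullspace-scaled hybrid (NSH) method of Vavasis takes a scaled basis with $\|V\|=\|A\|$ and solves

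$$A\mathbf y+V\mathbf q=-\mathbf b. \tag{2}$$

He shows that if $\kappa(V)\le\theta$, then (2) has condition number at most $2\chi_A\|A\|+2\theta(1+\bar\chi_A)$. Hence the method is stable, in the sense that its error bound does not involve $D$, whenever $\theta$ does not depend on $D$. A bound on $\kappa(V)$ is also necessary for (2) to be well-conditioned, since $\kappa([A,V])\ge\kappa(V)$.

The basis that Vavasis constructs can be dense. His fifth open question asks whether stability can be combined with a sparse basis, in particular when $A$ comes from a network. The quantity at issue is

$$s(A,\theta)=\max_D\ \min\{\operatorname{nnz}(V):\ V\text{ is a scaled basis},\ \kappa(V)\le\theta\},\qquad \theta\ge1.$$

Our main result, stated in Section 2, determines $s(A,\theta)$ for every $A$ to within any fixed factor $1+\delta$, once $\theta$ exceeds a polynomial in $m$ and $\bar\chi_A$. The lower bound is proved in Section 3 and the upper bound in Sections 4 and 5. In Section 6 we evaluate the answer for networks with $n+1$ nodes. The following table gives the worst-case orders of $\operatorname{nnz}(V)$. Its last column holds for every $\theta\ge392m^6$.

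| | Sparsest basis, conditioning ignored | Basis of Vavasis | Sparsest basis with $\kappa(V)\le\theta$ |
|---|---|---|---|
| Planar networks | $n$ | $n^2$ | $n\log n$ |
| Networks with $m\le3n$ | $n\log n$ | $n^2$ | $n\log^2n$ |

Much is known when conditioning is ignored. Coleman and Pothen [1986] characterize the sparsest nullspace bases and show that finding one is NP-hard. For the first column of the table, see the survey of Kavitha et al. [2009]. Stern and Vavasis [1993] construct *fundamental* bases, that is, bases with an embedded identity matrix, having $O(n^{3/2})$ nonzeros for planar graphs and $O(n\log n)$ for grids. The grid bound is optimal among fundamental bases (Alon, Karp, Peleg and West [1995]; see also Kielak et al. [2026]). Kaveh [1991] gives heuristics for improving the conditioning of cycle bases in structural analysis. None of these works gives a sparse basis whose condition number is bounded independently of $D$.

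Our lower bounds concern explicitly stored bases. They do not apply to stable algorithms that form no such basis, for example that of Hough and Vavasis [1997]. Inexact bases are discussed in Section 7.

## 2 Circuits and the main theorem

A *circuit* is a minimal linearly dependent set of rows of $A$, which we identify with a subset of $\{1,\dots,m\}$. Each circuit is the support of a null vector of $A^T$, unique up to a scalar and called a *circuit vector*. For a set $S$ of rows, let $\nu(S)$ be the dimension of the space of null vectors supported in $S$.

Let $\rho=\rho_A\ge1$ be the largest ratio between the magnitudes of two nonzero entries of a circuit vector. This is now known as the circuit imbalance. We use three known facts.

**F1.** $\rho_A\le\bar\chi_A$. This goes back to Lemma 3 of Vavasis [1992]. For the 2-norm version see Ekbatani, Natura and Végh [2021].

**F2.** Every null vector $\mathbf z$ of $A^T$ is a sum of at most $m$ circuit vectors, each of whose nonzero entries has the same sign as the corresponding entry of $\mathbf z$ (Rockafellar [1969]).

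**F3.** Let $M$ be a nonsingular square matrix formed from columns of a matrix $U$. By Cramer's rule, each entry of $M^{-1}U$ is the factor by which $\det M$ changes when one column of $M$ is replaced by a column of $U$. In particular, if $|\det M|$ is as large as possible, these entries have magnitude at most 1.

For a row $i\notin S$, let $c(i,S)$ be the size of a smallest circuit $C$ with $i\in C\subseteq S\cup\{i\}$. Set $c(i,S)=0$ if there is no such circuit. Given an ordering of the rows, the *cost* of row $i$ is $c(i,S)$, where $S$ is the set of rows before it. A row has positive cost exactly when it lies in the span of its predecessors, so there are $k$ such rows. Define

$$\tau(A)=\text{the largest total cost of any ordering of the rows of }A.$$

This number depends only on which sets of rows are dependent.

**Theorem 1.** *Let $A$ satisfy A1.*

(a) *For every $\theta\ge1$, we have $s(A,\theta)\ge\tau(A)$.*

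(b) *Let $0<\gamma\le1$, $\beta=1+1/\gamma$, and $\alpha=5+\log\beta/\log(1+\gamma)$. If $\theta\ge196\,\beta\, m^{\alpha}\rho_A^2$, then*

$$s(A,\theta)\le(1+\gamma)^2\,\tau(A).$$

We comment on the statement before proving it. With $\gamma=1$, part (b) and F1 give for every $D$ a scaled basis with at most $4\tau(A)$ nonzeros and condition number at most $392m^6\bar\chi_A^2$. Accepting a larger condition number can therefore reduce the worst-case number of nonzeros by a factor of at most 4. Also, $s(A,\theta)$ is an integer, so a small enough $\gamma$ shows that $s(A,\theta)=\tau(A)$ for all sufficiently large $\theta$.

There is an obvious candidate for the basis in (b). Order the rows by weight, and for each row of positive cost take a circuit that attains its cost. This basis has at most $\tau(A)$ nonzeros, and after scaling it contains a unit triangular matrix with bounded entries. But the inverse of a unit triangular matrix with bounded entries can be exponentially large. The work in (b) lies in avoiding this growth while adding almost no nonzeros.

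## 3 The lower bound

If weights are widely separated, a well-conditioned basis has to contain circuits made entirely of light rows. It cannot shorten them by using heavy rows. The following lemma makes this precise.

Give each row a label $\ell(i)\in\{0,\dots,p\}$, and let $E_j=\{i:\ell(i)\le j\}$, with $E_{-1}=\emptyset$. Given $\theta\ge1$, set

$$\Lambda=2m^3\rho\,\theta,\qquad d_i=\Lambda^{\ell(i)}. \tag{3}$$

Call an entry of $V$ *significant* if its magnitude is at least $2\Lambda^{-p-1}\|V\|$.

**Lemma 1.** *Let $D$ be given by (3), and let $V$ be a scaled basis with $\kappa(V)\le\theta$. Then the columns of $V$ can be indexed by a set $I$ of $k$ rows so that the following hold.*

(a) *For each $i\in I$ there is a circuit $C$ with $i\in C\subseteq E_{\ell(i)}$, on which every entry of the column indexed by $i$ is significant.*

(b) *For each $j$, we have $|I\cap E_j|\ge\nu(E_j)$.*

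**Proof.** Scale $V$ so that its smallest singular value is 1. Then $\|V\|\le\theta$. Let $V_I$ be a $k\times k$ row submatrix whose determinant has the largest magnitude.

The vectors in the range of $V$ that vanish outside $E_j$ form a space of dimension $\nu(E_j)$. So the rows of $V$ outside $E_j$ have rank $k-\nu(E_j)$. Since the rows of $V_I$ are independent, (b) follows.

By F3 applied to $V^T$, we have $\|VV_I^{-1}\|\le m$. Hence the smallest singular value of $V_I$ is at least $1/m$. Setting to zero all entries of $V_I$ of magnitude below $m^{-2}$ changes it by a matrix of norm at most $k/m^2<1/m$. The result is still nonsingular, so some term in the expansion of its determinant is nonzero. This term matches the columns with the rows in $I$, and the column $\mathbf v$ matched with $i$ has $|v_i|\ge m^{-2}$.

Fix $i\in I$ and its column $\mathbf v$. Put $j=\ell(i)$ and $\mathbf z=D^{-1}\mathbf v$. By F2 there is a circuit vector $\mathbf w$ with $|\mathbf w|\le|\mathbf z|$ entrywise and

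$$|w_i|\ge|z_i|/m\ge m^{-3}\Lambda^{-j}.$$

Let $C$ be its support. For each $r\in C$,

$$|z_r|\ge|w_r|\ge\frac{\Lambda^{-j}}{m^3\rho}=2\theta\Lambda^{-j-1}.$$

A row $r$ with $\ell(r)>j$ has $|z_r|\le\theta\Lambda^{-j-1}$, so $C\subseteq E_j$. Finally, for $r\in C$ we have $|v_r|\ge|z_r|\ge2\Lambda^{-p-1}\|V\|$. ∎

**Proof of Theorem 1(a).** Take an ordering of total cost $\tau(A)$, label the rows $0,1,\dots,m-1$ in that order, and define $D$ by (3). By Lemma 1(a), each $i\in I$ has positive cost, and the number of nonzeros in its column is at least that cost. Only $k$ rows have positive cost, so $I$ consists of all of them. Thus $\operatorname{nnz}(V)\ge\tau(A)$. ∎

For our examples we use a version that needs fewer distinct weights.

**Lemma 2.** *Let $g_0\ge\dots\ge g_p\ge0$, and suppose that every circuit contained in $E_j$ has at least $g_j$ elements. Then the number of significant entries of the matrix $V$ in Lemma 1 is at least*

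$$\sum_{j=0}^p g_j\bigl(\nu(E_j)-\nu(E_{j-1})\bigr).$$

**Proof.** Put $g_{p+1}=0$. By Lemma 1 the number is at least

$$\sum_{i\in I}g_{\ell(i)}=\sum_{j=0}^p(g_j-g_{j+1})\,|I\cap E_j|\ge\sum_{j=0}^p(g_j-g_{j+1})\,\nu(E_j).$$

Summation by parts gives the result. ∎

## 4 Selecting columns

The upper bound rests on a lemma about choosing a well-conditioned basis from several families of vectors, with a quota for each family. Its proof uses the following result on column subset selection.

**Lemma 3** (Guruswami and Sinop [2012]). *Let $F$ be a real matrix with at least $r$ columns, and let $1\le h\le r$. There is a set of $r$ columns of $F$ such that the squared distances of all columns of $F$ from their span add up to at most*

$$\frac{r+1}{r+1-h}\sum_{i>h}\sigma_i(F)^2,$$

*where $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$ are the singular values. Such a set can be found in polynomially many arithmetic operations.*

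**Lemma 4.** *Let $0<\gamma\le1$ and $\beta=1+1/\gamma$. Partition $\{1,\dots,q\}$ into nonempty sets $X_1,\dots,X_L$, and put $Y_a=X_1\cup\dots\cup X_a$. For each $a$ and each $i\in Y_a$, let $\mathbf u^a_i\in\mathbb R^q$ be a vector that agrees with the $i$th unit vector on the coordinates in $Y_a$. Then one can choose $q$ of these vectors, at most $(1+\gamma)|X_a|$ of them with superscript $a$, so that the matrix $M$ with these columns is nonsingular and*

$$\|M^{-1}\|\le7q^{3/2}\beta^{L/2}.$$

Nothing is assumed about the entries of $\mathbf u_i^a$ outside $Y_a$. The natural choice, $\mathbf u^a_i$ for $i\in X_a$, gives a block triangular matrix whose inverse can grow by the norm of an off-diagonal block at each of the $L$ steps. The lemma replaces this factor by a constant. In our application $L$ is logarithmic in $m$.

**Proof.** Put $\mu=1/(6q\beta^L)$. For $a=1,\dots,L$ in turn we choose a set $J_a\subseteq Y_a$ with $|J_a|\le(1+\gamma)|X_a|$, and we select the vectors $\mathbf u^a_i$ with $i\in J_a$. Let $U_a$ have as its columns all vectors selected in the first $a$ steps. Let $G_a$ be the principal submatrix of $\mu I+U_aU_a^T$ indexed by $Y_a$. Put $\Phi_a=\operatorname{tr}G_a^{-1}$ and $\Phi_0=0$. We claim that $J_a$ can be chosen so that

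$$\Phi_a\le\beta(\Phi_{a-1}+q)+q. \tag{4}$$

Let $G$ be the principal submatrix of $\mu I+U_{a-1}U_{a-1}^T$ indexed by $Y_a$, where $U_0$ has no columns. By hypothesis, the choice $J_a=J$ gives

$$G_a=G+\sum_{i\in J}\mathbf e_i\mathbf e_i^T.$$

For $i\in J$ we have

$$(G_a^{-1})_{ii}\le\mathbf e_i^T(G+\mathbf e_i\mathbf e_i^T)^{-1}\mathbf e_i<1. \tag{5}$$

Put $h=|X_a|$ and $r=\lfloor(1+\gamma)h\rfloor$. If $r\ge|Y_a|$, as happens for $a=1$, take $J=Y_a$. Then (5) gives (4).

Otherwise, let $P=I+G^{-1}$, and obtain $J$ by applying Lemma 3 to $F=P^{1/2}$. Since $r+1-h>\gamma h$, the factor in that lemma is less than $\beta$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G$. The matrix $G_{a-1}$ is a principal submatrix of $G$ of order $|Y_a|-h$. By Cauchy's interlacing theorem, its $i$th largest eigenvalue is at most $\lambda_i$. Therefore

$$\sum_{i>h}\sigma_i(F)^2=\sum_{i=1}^{|Y_a|-h}\Bigl(1+\frac1{\lambda_i}\Bigr)\le q+\Phi_{a-1}.$$

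For $i\notin J$, the squared distance of column $i$ of $F$ from the span of the columns in $J$ is

$$\begin{aligned}P_{ii}-P_{iJ}(P_{JJ})^{-1}P_{Ji}&=1+(G^{-1})_{ii}-(G^{-1})_{iJ}\bigl(I+(G^{-1})_{JJ}\bigr)^{-1}(G^{-1})_{Ji}\\&=1+(G_a^{-1})_{ii},\end{aligned}$$

where the last step is the Sherman–Morrison–Woodbury formula. Hence

$$\sum_{i\notin J}(G_a^{-1})_{ii}\le\beta(\Phi_{a-1}+q).$$

Together with (5), this proves (4).

Since $\beta\ge2$, inequality (4) implies $\Phi_a+3q\le\beta(\Phi_{a-1}+3q)$. So $\Phi_L\le3q\beta^L=1/(2\mu)$. Write $U=U_L$. Every eigenvalue of $G_L=\mu I+UU^T$ is at least $2\mu$. Thus $U$ has rank $q$, and its pseudoinverse satisfies $\|U^+\|\le\mu^{-1/2}$.

It remains to discard the surplus columns, which we do by the exchange procedure of Gu and Eisenstat [1996]. Start with any nonsingular $q\times q$ column submatrix $M$ of $U$. While $M^{-1}U$ has an entry of magnitude greater than 2, make the corresponding exchange. By F3 this more than doubles $|\det M|$, so the process stops. Since $U$ has at most $2q$ columns, we then have

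$$\|M^{-1}\|=\|M^{-1}UU^+\|\le2\sqrt{2q^2}\cdot\sqrt{6q\beta^L}\le7q^{3/2}\beta^{L/2}.\qquad∎$$

## 5 Obtaining V for Theorem 1

We now prove Theorem 1(b). We group the rows into layers by weight and order each layer so as to make its costs greedily *large*. The total cost is still at most $\tau(A)$, and this ordering supplies the many alternative short circuits that Lemma 4 requires. It is analogous to the farthest-point ordering of Gonzalez [1985].

Let $D$ be given, and put

$$L_0=1+\frac{\log m}{\log(1+\gamma)},\qquad K=7m^{3/2}\beta^{L_0/2},\qquad\Gamma=2m\rho K.$$

For each integer $j$, *layer $j$* consists of the rows with $\Gamma^j\le d_i<\Gamma^{j+1}$. Write $D=D_1D_0$, where the diagonal matrix $D_0$ has entry $\Gamma^j$ in the rows of layer $j$. Then $\kappa(D_1)\le\Gamma$.

**The ordering.** We list the layers in increasing order of $j$. Within a layer, we first list rows that are not in the span of the rows already listed, for as long as there are any. These have cost zero. Let $X$ be the set of remaining rows of the layer. We list them by repeatedly appending an unlisted $i\in X$ that maximizes $c(i,S)$, where $S$ is the set of all rows listed so far. Let $c_i$ be the cost of row $i$ in the resulting ordering. By definition, $\sum_ic_i\le\tau(A)$.

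**The columns for one layer.** Suppose $X\ne\emptyset$. Once $c(i,S)$ is positive, it stays positive and cannot increase as $S$ grows. Hence the costs of the rows of $X$ are positive and nonincreasing in the order listed.

Group these rows according to the value of $\lfloor\log c_i/\log(1+\gamma)\rfloor$. Call the nonempty groups $X_1,\dots,X_L$, starting with the cheapest. Since $1\le c_i\le m$, we have $L\le L_0$. Let $t_a$ be the largest cost in $X_a$, so that $t_a\le(1+\gamma)c_i$ for all $i\in X_a$.

The set $Y_a=X_1\cup\dots\cup X_a$ is a final segment of the layer, and its first row has cost $t_a$. That row was chosen as the most expensive member of $Y_a$. Therefore *every* $i\in Y_a$ lies in a circuit of size at most $t_a$ whose other members all precede $Y_a$. Let $\mathbf z^a_i$ be its circuit vector, scaled to have entry 1 in row $i$. This vector vanishes on the rest of $Y_a$ and on all later layers, and its entries have magnitude at most $\rho$.

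The restrictions of the vectors $\mathbf z^a_i$ to $X$ satisfy the hypothesis of Lemma 4. We obtain $|X|$ circuit vectors whose restrictions to $X$ form a matrix $M$ with $\|M^{-1}\|\le K$. Their total number of nonzeros is at most

$$\sum_a(1+\gamma)|X_a|\,t_a\le(1+\gamma)^2\sum_{i\in X}c_i. \tag{6}$$

**Assembling the layers.** For each vector $\mathbf z$ chosen for layer $j$, make $\Gamma^{-j}D_0\mathbf z$ a column of a matrix $V_0$. There are $k$ columns in all. Put $V=D_1V_0$. Then $A^TD^{-1}V=0$, and summing (6) over the layers gives $\operatorname{nnz}(V)\le(1+\gamma)^2\tau(A)$.

A column of $V_0$ has entries of magnitude at most $\rho$ in its own layer, at most $\rho/\Gamma$ in earlier layers, and zero in later layers. In particular, $\|V_0\|\le m\rho$.

Now consider the $k\times k$ submatrix of $V_0$ in the rows of positive cost, partitioned by layers. Its diagonal blocks are the matrices $M$, whose singular values are at least $1/K$. The remaining part has norm at most $m\rho/\Gamma=1/(2K)$. So the smallest singular value of $V_0$ is at least $1/(2K)$. It follows that $V$ has rank $k$, that $\kappa(V_0)\le2m\rho K=\Gamma$, and that

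$$\kappa(V)\le\kappa(D_1)\,\kappa(V_0)\le\Gamma^2=196\,m^5\beta^{L_0}\rho^2=196\,\beta\,m^\alpha\rho^2.$$

This concludes the proof of Theorem 1. ∎

## 6 RNAI matrices

Let $G$ be a connected graph with $n+1\ge3$ nodes and $m$ arbitrarily oriented arcs, without loops or parallel arcs. Its *reduced node-arc incidence* (RNAI) matrix $A$ is the signed incidence matrix, with one row per arc, from which the column of one node, the ground, has been removed. The circuits of $A$ are the cycles of $G$, and $\rho_A=1$. Given a spanning tree, each arc $e$ outside the tree closes a *fundamental cycle*. We write $\mathbf z_e$ for its circuit vector, with entry 1 at $e$.

For these matrices $c(i,S)$ is found by a shortest path computation. The matrix $U$ in Lemma 4 has entries $0,\pm1$, so there are $O(q\log q)$ exchanges. Hence the construction of Section 5 takes polynomially many operations once the rows have been assigned to layers. Its result is an exactly known matrix with entries $0,\pm1$, multiplied by diagonal matrices on both sides. It can therefore be formed with the small forward error that the NSH method requires.

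We use the following standard way of cutting up a tree.

**Lemma 5.** *Let $T$ be a tree with $n$ arcs, and let $t$ be a positive integer. One can delete at most $n/t$ arcs so that each remaining piece has diameter at most $2(t-1)$.*

**Proof.** Root the tree, classify the arcs by their depth modulo $t$, and delete the smallest class. A downward path of $t$ arcs meets every class, so each piece has height at most $t-1$. ∎

### 6.1 General networks

**Theorem 2.** (a) *Every RNAI matrix has $\tau(A)=O(m\log n+n\log^2n)$. Hence for every $D$ it has a scaled basis with $O(m\log n+n\log^2n)$ nonzeros and condition number at most $392m^6$.*

(b) *Let $n=2^h$ with $h\ge5$. There is an RNAI matrix $A$ with $m<9n/4$ and at most four nonzeros per column, such that $A^T$ has a nullspace basis with three nonzeros per column, and yet for every $\theta\ge1$,*

$$s(A,\theta)\ge\frac{n(h-4)(h+1)}{32}.$$

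Thus for this matrix stability costs a factor of order $\log^2n$ in sparsity. The example is a network in which every node leaks to ground through an insulator, one of the situations that motivated the NSH method.

Part (a) uses the girth argument familiar from greedy spanners (Althöfer et al. [1993]), summed over scales as in Awerbuch, Azar and Bartal [1996]. Part (b) runs a greedy construction of graphs with large girth, in the spirit of Erdős and Sachs [1963], at all scales on a single path.

**Proof.** (a) Put $\lambda=2\log_2(n+1)+2$. A multigraph with $N\le n+1$ nodes and at least $2N$ edges has a cycle of length at most $\lambda$, where loops and parallel pairs count as cycles. (Delete nodes of degree at most 2 while there are any, and then use breadth-first search.)

Fix an ordering. The arcs of cost zero form a spanning tree $T$. We claim that for each integer $1\le t\le n$, fewer than $4n/t$ arcs have cost greater than $2\lambda t$.

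Suppose not. Cut $T$ into $N\le n/t+1\le2n/t$ pieces by Lemma 5. The arcs of cost greater than $2\lambda t$ form a multigraph on the pieces with at least $2N$ edges, so it has a cycle of length at most $\lambda$. Joining its arcs by paths inside the pieces gives a cycle of $G$ of length at most $2\lambda t$. Each arc of this cycle has cost either zero or greater than $2\lambda t$. But the one that comes last in the ordering has cost between 1 and $2\lambda t$. This contradiction proves the claim.

The arcs of cost at most $2\lambda$ contribute at most $2\lambda m$ to the total. For each power of two $t\le n$, those with cost in $(2\lambda t,4\lambda t]$ contribute at most $16\lambda n$. No cost exceeds $n+1$, so

$$\tau(A)\le2\lambda m+16\lambda n(1+\log_2n).$$

Now apply Theorem 1(b) with $\gamma=1$.

(b) Start with a path on the nodes $1,\dots,n$. We add chords in stages $j=5,\dots,h$. In stage $j$, call the $2^j$ multiples of $n/2^j$ *stations*, and call the $2^{j-1}$ odd multiples *new*. The part of the path between consecutive stations is a *segment*. The *station graph* has the stations as its nodes, and the segments and all chords added so far as its edges.

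In stage $j$ we add $2^{j-3}$ chords, one at a time. Each joins two new stations that are not yet on a chord. Thus no two chords ever share a node, and the station graph has degree at most 3. Fewer than $3\cdot2^{j-4}$ stations lie within distance $j-4$ of a given one, while more than $2^{j-2}$ new stations are still unused. So we can choose the ends of each chord at distance at least $j-3$ in the current station graph.

Any cycle closed by such a chord has at least $j-2$ edges in the station graph, and at least half of them are segments. Its length is therefore at least

$$g_j=(j-2)\,n/2^{j+1}.$$

These numbers decrease with $j$, and every cycle has a last chord. Hence all cycles present after stage $j$ have length at least $g_j$.

Finally, join each of the $n$ nodes to ground. There are $n/4-4$ chords, so $m=9n/4-5$, and every node other than ground has degree at most 4. The ground arcs form a spanning tree whose fundamental cycles are triangles. This gives the basis with three nonzeros per column.

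Give label 0 to the path, label $j$ to the chords of stage $j$, and label $h+1$ to the ground arcs. Put $g_0=\dots=g_4=g_5$ and $g_{h+1}=0$. Each chord raises $\nu$ by one, so Lemma 2 gives

$$s(A,\theta)\ge\sum_{j=5}^h2^{j-3}g_j=\frac n{16}\sum_{j=5}^h(j-2)=\frac{n(h-4)(h+1)}{32}.\qquad∎$$

### 6.2 Planar networks

For planar networks there is a much simpler construction with a much smaller condition number. The basis of Vavasis has the columns $D\mathbf z_e/d_e$, taken with respect to a minimum-weight spanning tree, and its condition number is at most $m$. We show that it suffices to combine each of these columns with at most one other. Finding short cycles by grouping the nodes of a spanning tree is a known device in work on cycle covers; see Parter and Yogev [2019].

**Theorem 3.** (a) *Let $G$ be planar, and put $b=\lfloor\log_2n\rfloor+1$. For every $D$, one can construct in $O(n\log n)$ operations a scaled basis with*

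$$\operatorname{nnz}(V)\le24nb,\qquad\kappa(V)\le7nb.$$

(b) *For the square grid with $(w+1)\times(w+1)$ nodes, where $w=2^h$, we have $s(A,\theta)\ge w^2\log_2w$ for every $\theta\ge1$.*

**Proof.** (a) Let $T$ be a minimum-weight spanning tree. Every arc in the support of $\mathbf z_e$ has weight at most $d_e$. Initially all $k\le2n$ arcs outside $T$ are *active*. We perform one round for each $t=2,4,\dots,2^b$. In round $t$ we cut $T$ into pieces by Lemma 5 and retire active arcs as follows.

1. An active arc $e$ with both ends in one piece is retired and assigned the vector $\mathbf z_e$.
2. Among the active arcs joining the same two pieces, a lightest one, $f$, stays active. Each other such arc $e$ is retired. It is assigned the vector, with entry 1 at $e$, of the cycle formed by $e$, $f$, and the tree paths inside the two pieces.

A null vector is determined by its entries outside $T$, so the vector in the second case is $\mathbf z_e\pm\mathbf z_f$. In both cases, then, the vector assigned to $e$ is supported on arcs of weight at most $d_e$. It has at most $4t$ nonzeros.

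The arcs that survive round $t$ form a simple graph on $N\le n/t+1$ pieces. This graph is a minor of $G$, so it is planar and has at most $3(N-1)\le3n/t$ edges. Therefore at most $6n/t$ arcs enter round $t$, and the vectors assigned in that round have at most $24n$ nonzeros. In the last round $t>n$, so there is only one piece and no arc survives.

Form the column of $V$ for $e$ by multiplying its vector by $D/d_e$. All entries have magnitude at most 1. Hence $\operatorname{nnz}(V)\le24nb$ and $\|V\|\le\sqrt{24nb}$.

The rows of $V$ outside $T$ form a matrix $I+F$. Column $e$ of $F$ has at most one nonzero, of magnitude at most 1, and it lies in the row of an arc retired in a later round than $e$. Thus $F^b=0$. Each column of

$$(I+F)^{-1}=I-F+F^2-\cdots$$

has at most $b$ nonzeros, each of magnitude at most 1. So $\|(I+F)^{-1}\|\le\sqrt{2nb}$, and $\kappa(V)\le\sqrt{48}\,nb\le7nb$.

The tree takes $O(n\log n)$ operations to find. Each round takes $O(n)$ operations, using a bucket sort on pairs of pieces.

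(b) Number the columns of the grid $0,\dots,w$. Give label 0 to all horizontal arcs and to the vertical arcs in columns 0 and $w$. For $1\le j\le h$, give label $j$ to the vertical arcs in the columns that are odd multiples of $w/2^j$. Then $\nu(E_j)=2^jw$. A cycle in $E_j$ uses vertical arcs in two different columns, so its length is at least $g_j=2w/2^j$. In Lemma 2, each $j\ge1$ contributes $g_j\cdot2^{j-1}w=w^2$. ∎

### 6.3 Fundamental bases

Call a scaled basis *fundamental* if some $k$ of its rows form a nonsingular diagonal matrix after reordering. The remaining rows then form a spanning tree, and the columns are supported on its fundamental cycles. Both of the constructions that Vavasis proposed to combine, his own and that of Stern and Vavasis, are of this type. The next theorem shows that a successful combination has to give up this form.

**Theorem 4.** *Let $G$ be the ladder with nodes $\{0,\dots,w\}\times\{0,1\}$, where $w\ge2$, so that $n=2w+1$. For every $\theta\ge1$ there is a $D$, with only the two weights $1$ and $2m^3\theta$, for which every fundamental scaled basis with $\kappa(V)\le\theta$ has at least $n^2/8$ nonzeros.*

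**Proof.** Give label 0 to the boundary cycle, which passes through all nodes, and label 1 to the inner rungs. Define $D$ by (3). Since $\nu(E_0)=1$, Lemma 1 shows that the support of some column contains the boundary cycle. That support is itself a cycle, so the two coincide. Hence the spanning tree is the boundary cycle with one arc removed.

The fundamental cycle of the rung in position $x$ then has at least $2\min(x,w-x)+2$ arcs. The total number of nonzeros is at least

$$2w+2+\sum_{x=1}^{w-1}\bigl(2\min(x,w-x)+2\bigr)\ge\frac{w^2-1}2+4w\ge\frac{n^2}8.\qquad∎$$

## 7 Generalizing the problem

The NSH method tolerates a small forward error in $V$, so one might try to gain sparsity by dropping small entries. Let $V$ be as in Lemma 1, and suppose that

$$\|\hat V-V\|<2\Lambda^{-p-1}\|V\|.$$

Then every significant entry of $V$ is nonzero in $\hat V$. So our lower bounds also hold for approximations of this accuracy. The examples in Theorems 2(b) and 3(b) have $p=O(\log n)$, and the required relative accuracy is $(m\theta)^{-O(\log n)}$. In Theorem 4 we have $p=1$, and every nonzero is significant because each column is supported on one circuit. We make no claim about coarser approximations.

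Outside the class of networks, a sparse matrix with a sparse nullspace basis need not have any sparse stable one. Gallager [1963] showed that for some $c>0$ and infinitely many $N$ there is an $(N/2)\times N$ matrix $H$ of zeros and ones, with three ones per column and six per row, in which any set of at most $cN$ columns is independent modulo 2. Such columns are also independent over the reals. Let

$$A=\begin{pmatrix}H^T\\ I\end{pmatrix},\qquad Z=\begin{pmatrix}I\\ -H\end{pmatrix}.$$

Then $Z$ is a nullspace basis for $A^T$ with $4N$ nonzeros. Give label 0 to the first $N$ rows of $A$ and label 1 to the rest. We have $\nu(E_0)\ge N/2$, so Lemma 2 with $g_0=cN$ and $g_1=0$ gives $s(A,\theta)\ge cN^2/2$ for every $\theta$. This is of order $m^2$. We do not claim that $\bar\chi_A$ is small in this example.

Vavasis also considers a dual form of (1), in which the sources are currents and one seeks $\mathbf x$. The hybrid method then needs a scaled basis for the range of $A$. Theorem 1 covers this case when it is applied with a nullspace basis $Z$ in place of $A$. For a network, the relevant circuits are then the minimal cuts.

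## 8 Open questions

1. Is $s(A,\theta)$ exactly $\tau(A)$ already for some $\theta$ polynomial in $m$ and $\rho_A$? The exponent in Theorem 1(b) grows without bound as $\gamma\to0$.

2. For general networks our bound on the condition number is of order $m^6$, compared with $m$ for the dense basis of Vavasis. Can the sparsity of Theorem 2(a) be attained with a nearly linear condition number, as in the planar case?

3. How large can $\tau(A)$ be when $\bar\chi_A$ is polynomial in $m$? In particular, can it exceed $m^{1+c}$ for a fixed $c>0$?

4. We have counted the nonzeros in (2), and not the fill created in solving it. Can the planar basis be chosen so that $[A,V]$ also has small separators?

## References

N. Alon, R. M. Karp, D. Peleg, and D. West [1995], A graph-theoretic game and its application to the $k$-server problem, *SIAM J. Comput.* 24:78–100.

I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares [1993], On sparse spanners of weighted graphs, *Discrete Comput. Geom.* 9:81–100.

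B. Awerbuch, Y. Azar, and Y. Bartal [1996], On-line generalized Steiner problem, *Proc. 7th ACM-SIAM Symposium on Discrete Algorithms*.

T. F. Coleman and A. Pothen [1986], The null space problem I. Complexity, *SIAM J. Alg. Disc. Meth.* 7:527–537.

F. Ekbatani, B. Natura, and L. A. Végh [2021], Circuit imbalance measures and linear programming, arXiv:2108.03616.

P. Erdős and H. Sachs [1963], Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl, *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* 12:251–257.

R. G. Gallager [1963], *Low-Density Parity-Check Codes*, MIT Press, Cambridge, MA.

T. F. Gonzalez [1985], Clustering to minimize the maximum intercluster distance, *Theoret. Comput. Sci.* 38:293–306.

M. Gu and S. C. Eisenstat [1996], Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.* 17:848–869.

V. Guruswami and A. K. Sinop [2012], Optimal column-based low-rank matrix reconstruction, *Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms*, 1207–1214.

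P. D. Hough and S. A. Vavasis [1997], Complete orthogonal decomposition for weighted least squares, *SIAM J. Matrix Anal. Appl.* 18:369–392.

A. Kaveh [1991], Optimizing the conditioning of structural flexibility matrices, *Computers & Structures* 41:489–494.

T. Kavitha, C. Liebchen, K. Mehlhorn, D. Michail, R. Rizzi, T. Ueckerdt, and K. A. Zweig [2009], Cycle bases in graphs: characterization, algorithms, complexity, and applications, *Computer Science Review* 3:199–243.

B. Kielak, D. Král', A. Lamaison, and X. Shu [2026], Fundamental cycles in grid graphs, arXiv:2604.17595.

M. Parter and E. Yogev [2019], Low congestion cycle covers and their applications, *Proc. 30th ACM-SIAM Symposium on Discrete Algorithms*.

R. T. Rockafellar [1969], The elementary vectors of a subspace of $R^N$, in *Combinatorial Mathematics and its Applications*, Univ. of North Carolina Press, Chapel Hill, 104–127.

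J. M. Stern and S. A. Vavasis [1993], Nested dissection for sparse nullspace bases, *SIAM J. Matrix Anal. Appl.* 14:766–775.

G. W. Stewart [1989], On scaled projections and pseudoinverses, *Linear Algebra Appl.* 112:189–193.

S. A. Vavasis [1992], Stable numerical algorithms for equilibrium systems, technical report, Cornell University. Published in *SIAM J. Matrix Anal. Appl.* 15 (1994):1108–1131. Our references to numbered statements follow the report.
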